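\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ploss}{P_{\mathrm{loss}}}
\newcommand{\Wst}{W_{\mathrm{st}}}

\begin{document}
\title{The Minimum Bandwidth for URLLC Traffic with HARQ:\\ A Sharp Law in the High-Reliability Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A downlink carrying Ultra Reliable Low Latency Communication (URLLC) traffic must deliver all but a fraction $\delta$ of its packets within a deadline $d$. We study the least bandwidth with which any scheduler and Hybrid ARQ (HARQ) policy can do so. Packets arrive as a Poisson process, are coded separately on orthogonal resources, fail independently, and are acknowledged without error after a delay $f$. Put $m=\lceil d/f\rceil$, $\sigma=d-(m-1)f$ and $\ell=\log(1/\delta)$. If the decoding failure probability decays with exponent $\theta$ in the number of channel uses, then at any fixed load and packet size the minimum bandwidth as $\delta\to0$ is
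\[
\frac{1+o(1)}{\theta\sigma}\Big(\frac{\ell}{m+1}\Big)^{1+1/m}(\log \ell)^{-1/m}.
\]
The converse covers all adaptive schedulers. The limit is approached by an explicit sharing rule which does not know the load, the code or $\delta$. Under the same assumptions, the best scheme with fixed transmission sizes and immediate scheduling needs asymptotically $m(m+1)^{1+1/m}$ times as much bandwidth. We also give a non-asymptotic dimensioning rule. Under the usual normal approximation for the code, it is correct within a factor depending only on $d/f$ for every packet size, SINR, load and $\delta\le10^{-4}$. Finally, for exponentially decaying failure probabilities, $m\ge2$ and loads $\ell^\alpha$ with $\alpha\ge m/(m-1)$, we find the exact first-order bandwidth, which passes through a sequence of iterated logarithms as $\alpha$ grows.
\end{abstract}

\section{Introduction}
A base station (BS) serving URLLC traffic can lose a packet because the channel is bad or because too many packets need the band at once. HARQ couples the two causes. Small initial transmissions leave room for a burst of arrivals, but they produce more re-transmissions. Each re-transmission waits for feedback, so the deadline allows only a few of them.

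Anand and de Veciana~\cite{AV} posed the resulting design problem for an OFDMA downlink with Poisson arrivals. How much bandwidth does a given load require, how should transmissions be placed in the time-frequency plane, and how should HARQ be configured? They considered schemes in which every attempt has a fixed bandwidth and duration. They approximated the required bandwidth by the square-root staffing rule and optimized its mean and variance terms separately. This leaves open how much bandwidth is actually necessary. A scheduler may adapt to congestion, and losses at very high reliability come from events that a mean and a variance do not describe.

In this paper we minimize the bandwidth over all schedulers, subject to the true loss probability. The main result is an asymptotic formula with its exact constant, and a scheduler that approaches it. At fixed load, the dominant way to lose a packet is a cascade: a burst of arrivals, followed in each round by an unusually large number of decoding failures.

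\subsection{Related Work}
Our starting point is~\cite{AV}, which builds on the loss models of~\cite{Li}. HARQ for a single link or control loop has been studied with respect to mean resource use, energy and reliability; see, e.g.,~\cite{Sha,Avr,Ost,Han}. More recently,~\cite{Seo} bounds the delay violation probability of a given protocol with parallel HARQ processes, and~\cite{Yi} schedules periodic flows under proactive HARQ. We know of no earlier converse for the bandwidth problem of~\cite{AV} that covers all schedulers.

Large deviations optimality in many-channel systems is studied in~\cite{Ji}, among others. There the scheduler sees the channel state before transmitting, and violation probabilities decay exponentially in the system size. Allocating unreliable attempts to a given set of tasks over a few stages is the shoot-look-shoot problem surveyed in~\cite{GW}.

The closest mathematical work is in communication complexity. Huang, Pettie, Zhang and Zhang~\cite{HPZZ} show that testing $k$ equalities in $r$ rounds with error $2^{-E}$ takes $\Omega(Ek^{1/r})$ bits, and give matching or nearly matching protocols. Our exponent $1/m$ has the same origin. We borrow two ideas from that work: geometrically shrinking sets of survivors, and viewing the log-probability of a rare event as a budget spent by an adversary. Their results concern one batch in synchronous rounds and do not identify the leading constant. Here packets arrive forever, and packets in different rounds compete for one band. Iterated logarithms arise with a limited number of rounds in~\cite{ST}, and in single-user coding with few decoding times in~\cite{YKE}. Our upper bounds for fixed-size schemes use the standard effective bandwidth argument~\cite{Kelly}.

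\subsection{Our Contributions}
All results are for the model of Sec.~\ref{sec:model}, with separately coded packets, independent failures and error-free delayed acknowledgments. Results 1, 2 and 4 are limits as $\delta\to0$ for a fixed code whose failure probability decays exponentially in the blocklength.
\begin{enumerate}
\item {\em Minimum bandwidth:} We determine the minimum bandwidth to first order at every fixed load, and more generally at loads between $\delta^{o(1)}$ and $o(\log(1/\delta))$ (Theorem~\ref{thm:main}). The sharing rule that approaches it gives a packet with $j$ rounds left essentially a fraction $(z/j)^j$ of the band, with $z$ chosen to fill the band.
\item {\em Cost of static HARQ:} At the same loads, we find the first-order optimum over the fixed-size schemes of~\cite{AV}. It is larger by the factor $m(m+1)^{1+1/m}$ (Theorem~\ref{thm:static}).
\item {\em Dimensioning at all loads:} Under a doubling condition on the failure curve and an explicit upper bound on $\delta$, an $m$-step recursion gives the minimum bandwidth within a factor depending only on $d/f$ (Theorem~\ref{thm:all}).
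\item {\em High-load regimes:} For $m\ge2$ and loads $\log^\alpha(1/\delta)$, we find the order of the minimum bandwidth when $1\le\alpha<m/(m-1)$, and its exact first-order value for all larger $\alpha$ (Theorem~\ref{thm:high}).
\end{enumerate}

\subsection{Organization}
Sec.~\ref{sec:adaptive} gives the model and the main result. Sec.~\ref{sec:static} treats static schemes, and Sec.~\ref{sec:loads} treats general loads. Sec.~\ref{sec:concl} concludes. Proofs are in the appendices.

\section{Performance Analysis: Adaptive Scheduling}
\label{sec:adaptive}
\subsection{System Model}
\label{sec:model}
Packets arrive at an initially empty BS at the times $a_i$ of a Poisson process of rate $\lambda$. The bandwidth $W$ is measured in channel uses per second and can be divided arbitrarily. The \emph{age} of packet $i$ at time $t$ is $t-a_i$.

The code and channel are described by a non-increasing \emph{failure curve} $p(r)>0$. This is the probability that a packet is still undecoded after $r$ channel uses in total, so the receiver combines all that it has received. Formally, packets have i.i.d.\ \emph{requirements} $X_i\in(0,\infty)$, independent of the arrivals and unknown to the BS, with $\PP(X_i>r)=p(r)$. Packet $i$ is decoded when its accumulated allocation reaches $X_i$. It is \emph{lost} if this has not happened by age $d$. There are no undetected errors. An acknowledgment (ACK) reaches the BS $f>0$ seconds after decoding. This is stop feedback~\cite{PPV11} with a delay.

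A \emph{scheduler} is any measurable rule which assigns bandwidths $h_i(t)\ge0$, with sum at most $W$, to the packets of age at most $d$. It may use $t$, the arrivals and ACKs seen up to $t$, and an independent random seed. Queuing, preemption, dropping, stop-and-wait HARQ and arbitrary transmission shapes are all allowed. Its loss probability is
\[
\Ploss:=\limsup_{T\to\infty}\frac{\E[\text{number of lost packets arriving in }[0,T]]}{\lambda T}.
\]
\begin{definition}
The minimum bandwidth $W^*$ is the infimum of those $W$ for which some scheduler has $\Ploss\le\delta$.
\end{definition}

Logarithms are natural, and $\sim$ means that the ratio tends to one. We write
\[
m:=\lceil d/f\rceil,\quad \sigma:=d-(m-1)f\in(0,f],\quad \rho:=\lambda d,\quad \ell:=\log\frac1\delta,\quad \Lambda:=\log\frac{\ell}{\rho}.
\]
Thus $m$ is the number of rounds that fit in the deadline, $\sigma$ is the time left after $m-1$ feedback delays, and $\rho$ is the load. In asymptotic statements $d$, $f$ and $p$ are fixed, while $\lambda$ may depend on $\delta$.

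\begin{assumption}\label{asm:exp}
({\bf Exponential decay}) As $r\to\infty$, $-r^{-1}\log p(r)\to\theta\in(0,\infty)$.
\end{assumption}

The main example is the normal approximation~\cite{PPV10} used in~\cite{AV}. For $L$-bit packets on a channel with capacity $C$ and dispersion $V$, it is
\begin{equation}\label{eq:normal}
p(r)=Q\Big(\frac{rC-L}{\sqrt{rV}}\Big),\qquad\text{for which }\theta=\frac{C^2}{2V}.
\end{equation}

\subsection{A Bandwidth Sharing Rule}
Call the age intervals $[(k-1)f,(k-1)f+\sigma)$, $k=1,\dots,m$, the \emph{windows} of a packet. An unacknowledged packet in its $k$th window is \emph{active}, with \emph{index} $j=m-k+1$. The index counts its remaining rounds. Let $n_j(t)$ be the number of active packets of index $j$.

Fix $\eps\in(0,1)$. Whenever some packet is active, let $z(t)>0$ be the unique solution of
\begin{equation}\label{eq:z}
\sum_{j=1}^m n_j(t)\Big(\frac{z(t)}{j}\Big)^j=1.
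\end{equation}
Give each active packet of index $j$ the bandwidth
\begin{equation}\label{eq:rule}
H_j(t):=W\Big[(1-\eps)\Big(\frac{z(t)}{j}\Big)^j+\frac{\eps}{m\,n_j(t)}\Big],
\end{equation}
and give nothing to other packets. The total is at most $W$. The second term is a small reserve which lets the system recover from congestion. The rule does not depend on $\lambda$, $p$ or $\delta$.

\subsection{Capacity Scaling}
The main result is proved in Appendices~\ref{app:ach} and~\ref{app:conv}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm:exp} hold. Let $\delta\to0$ with $\Lambda\to\infty$ and $\Lambda=o(\ell)$, as happens for every fixed $\lambda>0$. Then
\begin{equation}\label{eq:main}
W^*\sim\frac{1}{\theta\sigma}\Big(\frac{\ell}{m+1}\Big)^{1+1/m}\Lambda^{-1/m}.
\end{equation}
Moreover, for each fixed small $\eps$, rule~\eqref{eq:rule} achieves $\Ploss\le\delta$ with $1+O(\eps)$ times this bandwidth once $\delta$ is small enough.
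\end{theorem}

{\em Remarks:} The formula has the following informal explanation. A burst of $N_1$ packets costs about $\Lambda N_1$ in log-probability. If $N_k$ packets share round $k$, each gets $\sigma W/N_k$ channel uses, so making $N_{k+1}$ of them fail costs about $\theta\sigma WN_{k+1}/N_k$. A loss corresponds to $N_{m+1}=1$. These $m+1$ costs have product $\Lambda(\theta\sigma W)^m$, so their sum is least when they are equal. Setting that sum to $\ell$ gives~\eqref{eq:main}.

This calculation gives one burst the whole band in every round, and assumes equal sharing. The theorem shows that overlapping bursts cost nothing more to first order, and that no other allocation does better.

Formula~\eqref{eq:main} can be inverted in two ways. At fixed load, the smallest loss probability is a stretched exponential in the bandwidth, $\exp(-\Theta(W^{m/(m+1)}(\log W)^{1/(m+1)}))$. Also, $W^*$ is monotone in $\lambda$, since a scheduler can simulate extra traffic. Hence the URLLC capacity $\lambda^*$, the supremum of supportable rates, satisfies
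\[
\lambda^*d=\ell\,e^{-(1+o(1))\Lambda_0},\qquad \Lambda_0:=\frac{(\ell/(m+1))^{m+1}}{(\theta\sigma W)^m},
\]
whenever $\Lambda_0\to\infty$ and $\Lambda_0=o(\ell)$.

For finitely many SINR classes with fixed positive rates, exponents $\theta_c$ and a per-class target $\delta$,~\eqref{eq:main} holds with $\theta=\min_c\theta_c$. For achievability, apply the theorem to the mixture of the failure curves, with $\delta$ reduced by a constant factor. For the converse, apply it to the worst class and regard the other traffic as part of the seed.

\section{Performance Analysis: Static HARQ}
\label{sec:static}
\subsection{System Model: Fixed Attempts}
A \emph{static scheme} has $m'$ attempts, with bandwidths $h_k>0$ and durations $s_k>0$ such that $\sum_ks_k+(m'-1)f\le d$. In particular $m'\le m$. The first attempt starts on arrival. Each later attempt starts $f$ seconds after the previous one ends, unless an ACK has been received. Attempts are not interrupted, and a packet is dropped if an attempt finds too little free bandwidth. These are the scheduling rules of~\cite{AV}, where the deadline also includes the last feedback delay and so corresponds to our $d+f$. Let $\Wst\ge W^*$ be the minimum bandwidth over static schemes.

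\subsection{Effect of Static Allocation}
The next result is proved in Appendix~\ref{app:static}.
\begin{theorem}\label{thm:static}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\Wst\sim\frac{m}{\theta\sigma}\,\ell^{1+1/m}\Lambda^{-1/m}\sim m(m+1)^{1+1/m}\,W^*.
\]
This is approached by $m$ attempts of duration $\sigma/m$ whose sizes grow geometrically with ratio $(\ell/\Lambda)^{1/m}$.
\end{theorem}

{\em Remarks:} The factor is $4$ for one round, about $10.4$ for two and about $19$ for three. Applying the theorem with $f=d$ shows that static one-shot transmission needs bandwidth $\sim\ell^2/(\theta d\Lambda)$. At fixed load, square-root staffing prescribes only $\Theta(\ell^{3/2})$ for that scheme, so it under-provisions by an unbounded factor. Further, one-shot transmission was found in~\cite{AV} to minimize the variance term over a stated range of parameters, which suggests using it at low load. As $\delta\to0$ at any fixed load, however small, it is worse than HARQ by an unbounded factor whenever $d>f$.

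\section{Required Bandwidth at General Loads}
\label{sec:loads}
\subsection{A Non-Asymptotic Dimensioning Rule}
Let $\mathcal N(\mu):=\ell/\log(1+\ell/\mu)$. This serves as the number of simultaneous packets to provide for when their mean number is $\mu$. Define
\[
\Gamma:=\inf\ \max_{1\le k\le m}R_k\max\{1,\mathcal N(\rho\,p(R_{k-1}))\},
\]
where $R_0=0$ and the infimum is over $R_1,\dots,R_m>0$ with $p(R_m)\le\delta$. By monotonicity, $\Gamma$ is the infimum of those $G$ for which the recursion
\begin{equation}\label{eq:rec}
R_k=G\min\Big\{1,\ \frac1\ell\log\Big(1+\frac{\ell}{\rho\,p(R_{k-1})}\Big)\Big\}
\end{equation}
ends with $p(R_m)\le\delta$. It can therefore be computed by bisection. The following is proved in Appendix~\ref{app:all} and does not need Assumption~\ref{asm:exp}.

\begin{theorem}\label{thm:all}
Let $\delta\le\min\{2^{-8},1/(m+1)\}$, and suppose that $p(4r)\le p(r)^2$ whenever $p(r)\le\sqrt\delta$. Then for every $\lambda>0$,
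\[
\frac{\Gamma}{128\,m\,d}\ \le\ W^*\ \le\ \Wst\ \le\ \frac{16\,m\,\Gamma}{\sigma}.
\]
The condition on $p$ holds for~\eqref{eq:normal}, for all $L,C,V>0$, if $\delta\le10^{-4}$. For that curve and $\delta\le10^{-4}$, the restriction $\delta\le1/(m+1)$ can be dropped if $16$ is replaced by $16+\log m$.
\end{theorem}

{\em Remarks:} The constants are crude, but they do not depend on the packet size, SINR, load or reliability. Under these conditions, adaptive scheduling can therefore save at most a factor determined by $d/f$.

\subsection{High-Load Regimes}
Write $\log^{(k)}$ for the $k$-fold iterated logarithm. Loads $\rho=\ell^\alpha$ with $\alpha<1$ are covered by Theorem~\ref{thm:main}. The remaining exponents are treated in Appendix~\ref{app:high}.

\begin{theorem}\label{thm:high}
Let Assumption~\ref{asm:exp} hold, let $m\ge2$, and let $\delta\to0$ with $\rho=\ell^\alpha$ for a fixed $\alpha\ge1$.
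\begin{enumerate}
\item If $\alpha<m/(m-1)$, then $W^*=\Theta(\ell^{1+\alpha/m})$.
\item If $\alpha\ge m/(m-1)$, put $j=\lceil1/(\alpha-1)\rceil$ and $c=1-(j-1)(\alpha-1)$. Then
\[
W^*\sim\Wst\sim\frac{\lambda}{\theta}\,\log^{(m-j)}(\ell^{\,c}).
\]
\end{enumerate}
\end{theorem}

{\em Remarks:} For example, let $m=4$. The normalized cost per packet $\theta W^*/\lambda$ is asymptotic to $(3-2\alpha)\log\ell$ for $4/3\le\alpha<3/2$, to $\log\log\ell$ for $3/2\le\alpha<2$, and to $\log\log\log\ell$ for $\alpha\ge2$.

With unlimited bandwidth, the static scheme constructed for $\alpha=2$ meets the target at any load with $O(\log^{(m-1)}\ell)$ channel uses per packet on average. For $\alpha<2$, the ratio $W^*/\lambda$ is of larger order than this. Thus, among these loads, the least mean utilization predicts the required bandwidth only from $\rho=\ell^2$ onwards.

\section{Conclusions}
\label{sec:concl}
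For separately coded packets with exponentially decaying failure probability, we found the bandwidth that a fixed Poisson load requires in the high-reliability limit. To first order it depends on the code only through $\theta$, and on the timing only through $m$ and $\sigma$. A simple sharing rule approaches it. Static HARQ loses an explicit factor at fixed load, and nothing to first order at the loads of Theorem~\ref{thm:high}, part 2.

The exact constants are limits at fixed packet size, and are not numerical predictions at $\delta=10^{-6}$. Only Theorem~\ref{thm:all} is a statement about finite $\delta$. We have not determined the leading constant for $1\le\alpha<m/(m-1)$. Rule~\eqref{eq:rule} uses ACKs generated during a transmission. For adaptive schemes with feedback only at the end of each attempt, Theorems~\ref{thm:main} and~\ref{thm:static} give the order of the bandwidth but not its constant.

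\appendices
\section{Proof of Theorem~\ref{thm:main}: Achievability}
\label{app:ach}
In all the proofs $\eps$ is small and fixed while $\delta\to0$. Constants in $O(\eps)$ depend only on $d$ and $f$. We use the Mecke equation~\cite[Thm.~4.1]{LP}: for a Poisson process $\Pi$ with intensity measure $\mu$ and measurable $F\ge0$,
\[
\E\sum_{y\in\Pi}F(y,\Pi)=\int\E F(y,\Pi\cup\{y\})\,\mu(dy).
\]
In particular, expected losses can be computed by inserting one extra packet.

The first lemma is deterministic.
\begin{lemma}\label{lem:path}
There is $T=T(\eps,m,f)$ with the following property. Let $\nu>0$, $w=(1-\eps)\sigma W$ and $b=(m+1)(\nu w^m)^{1/(m+1)}$. If rule~\eqref{eq:rule} loses a packet arriving at time $a$, then
\[
\sum_{i:\,|a_i-a|\le T}(X_i+\nu)\ge b.
\]
\end{lemma}
\begin{IEEEproof}
Put $z(t)=\infty$ when no packet is active, including for $t<0$. Let $y(t)$ be the total bandwidth given at time $t$ to packets which are undecoded at time $t$. Define a budget and a charge by
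\[
B(t):=\min\{b,wz(t)\},\qquad \psi(t):=\sigma y(t-f)+\nu n_m(t).
\]
A packet with index $j<m$ at time $t$ had index $j+1$ at time $t-f$. It was then undecoded, since otherwise its ACK would have arrived by $t$. Hence, omitting terms with $n_j(t)=0$,
\begin{equation}\label{eq:charge}
\psi(t)\ge\sum_{j=1}^{m-1}n_j(t)\,\sigma H_{j+1}(t-f)+\nu n_m(t).
\end{equation}

{\em Step 1: the budget falls by at most the charge.} We claim that
\begin{equation}\label{eq:step}
B(t-f)-B(t)\le\psi(t).
\end{equation}
Write $\beta=B(t-f)$ and $\beta'=B(t)$. We may assume $\beta'<\beta$, so that $\beta'=wz(t)$. For each $j\le m$, the coefficient of $n_j(t)$ in~\eqref{eq:charge} is at least $w^{-j}(\beta/(j+1))^{j+1}$. For $j<m$ this follows from~\eqref{eq:rule} and $wz(t-f)\ge\beta$. For $j=m$ it follows from $\nu=w^{-m}(b/(m+1))^{m+1}$ and $b\ge\beta$. The AM--GM inequality, applied to $\beta-\beta'$ and $j$ copies of $\beta'/j$, gives
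\[
\Big(\frac{\beta}{j+1}\Big)^{j+1}\ge(\beta-\beta')\Big(\frac{\beta'}{j}\Big)^j.
\]
Therefore $\psi(t)\ge(\beta-\beta')\sum_jn_j(t)(z(t)/j)^j=\beta-\beta'$, by~\eqref{eq:z}.

{\em Step 2: small charges restore the budget.} Let $\gamma=\eps/(m+1)^{m+2}$. We claim that $B(t)=b$ if $\psi(t')\le\gamma b$ for all $t'\in\{t,t-f,\dots,t-(m-1)f\}$. For such $t'$, inequality~\eqref{eq:charge} and the reserve term in~\eqref{eq:rule} give
\[
n_m(t')\le\frac{\gamma b}{\nu},\qquad
n_j(t')\le\frac{\gamma bm}{\eps\sigma W}\,n_{j+1}(t'-f)\le\frac bw\,n_{j+1}(t'-f)\quad(j<m).
\]
Since $b/\nu=(m+1)^{m+1}(w/b)^m$, iteration yields $n_j(t)(b/w)^j\le\gamma(m+1)^{m+1}\le1/m$ for every $j$. By~\eqref{eq:z}, $z(t)\ge b/w$, as claimed.

{\em Step 3: a loss requires total charge $b$.} Let $K=m\lceil1/\gamma\rceil$ and $t\in J:=[a+mf,a+mf+\sigma)$. At time $t-f$ the lost packet is undecoded and has index $1$. Thus $\psi(t)\ge\sigma H_1(t-f)\ge B(t-f)$. We claim that
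\begin{equation}\label{eq:sum}
\sum_{k=0}^{K}\psi(t-kf)\ge b.
\end{equation}
If $B(t-kf)=b$ for some $1\le k\le K$, this follows by telescoping~\eqref{eq:step}. Otherwise, split $\{1,\dots,K\}$ into $\lceil1/\gamma\rceil$ blocks of $m$ consecutive integers. By Step 2 each block contains a $k$ with $\psi(t-kf)>\gamma b$, and~\eqref{eq:sum} follows again.

Integrate~\eqref{eq:sum} over $J$. The intervals $J-kf$ are disjoint because $\sigma\le f$, so the integral of $\psi$ over their union is at least $\sigma b$. Packet $i$ contributes at most $\sigma X_i$ to this integral through $y$, and at most $\sigma\nu$ through $n_m$. It contributes to $\psi(t)$ only if $t-(m+1)f\le a_i\le t$. The lemma follows with $T=(K+1)f$.
\end{IEEEproof}

Take $\nu=\Lambda/\theta$ and $\xi=(1-\eps)\theta$. By Assumption~\ref{asm:exp}, $M:=\E e^{\xi X}$ is finite. Lemma~\ref{lem:path}, the Mecke equation and the Chernoff bound for a compound Poisson sum give
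\[
\Ploss\le e^{-\xi b}\,Me^{\xi\nu}\exp\big(2\lambda TMe^{\xi\nu}\big).
\]
Here $\xi\nu\le\Lambda=o(\ell)$ and $\lambda e^{\xi\nu}=(\ell/d)e^{-\eps\Lambda}=o(\ell)$. So $b=(1+\eps)\ell/\xi$ ensures $\Ploss\le\delta$ for small $\delta$. The corresponding bandwidth is
\[
W=\frac{(b/(m+1))^{1+1/m}\,\nu^{-1/m}}{(1-\eps)\sigma},
\]
which is $1+O(\eps)$ times the right side of~\eqref{eq:main}.

\section{Proof of Theorem~\ref{thm:main}: Converse}
\label{app:conv}
Fix a scheduler. Put $\theta'=(1+\eps)\theta$, and choose $A$ so that $-\log p(r)\le A+\theta'r$ for all $r\ge0$. Let
\[
\eta=\eps\sigma,\qquad N=\Big\lfloor\frac{\ell}{(m+1)\Lambda}\Big\rfloor,\qquad x=N^{-1/m}.
\]
Then $N\to\infty$ and $N=o(\ell)$, so we may assume $x\le\eps^m$.

Suppose that exactly $N$ packets, the \emph{burst}, arrive in a given interval of length $\eta$. Condition on all arrival times, on the seed, and on the requirements of all other packets. Only the burst's requirements $X_1,\dots,X_N$ remain random. Let $P_0$ be the conditional probability that a burst packet is lost. We show that, uniformly in the conditioning,
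\begin{equation}\label{eq:burst}
P_0\ge\exp\big(-AN-(1+O(\eps))\,\theta m\sigma xW\big).
\end{equation}

{\em Step 1: forcing packets to stay undecoded.} Fix ages $\tau=(\tau_i)\in[0,d]^N$. Consider an auxiliary system with the same scheduler, in which the ACK of burst packet $i$ is sent at the later of its decoding time and $a_i+\tau_i$. Let $Y_i$ be its allocation up to age $\tau_i$ in that system. The variable $X_i$ affects no bandwidth before time $a_i+\tau_i+f$. So if packets are ordered by $a_i+\tau_i$, each $Y_i$ is a function of the requirements of earlier packets only.

In this order, draw $X_i$ from the law of $X$ conditioned on $X>Y_i$. Call the resulting joint law $\QQ_\tau$. Its density with respect to the original law is $\ind_{E_\tau}/\prod_ip(Y_i)$, where $E_\tau=\{X_i>Y_i\text{ for all }i\}$. On $E_\tau$ no ACK is postponed, so the auxiliary and real systems coincide. If some $\tau_i=d$, that packet is lost on $E_\tau$. In that case Jensen's inequality gives
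\begin{equation}\label{eq:jensen}
P_0\ge\E_{\QQ_\tau}\prod_ip(Y_i)\ge\exp\Big(-AN-\theta'\,\E_{\QQ_\tau}\sum_iY_i\Big).
\end{equation}
We couple all the laws $\QQ_\tau$ by generating each $X_i$ from its own uniform random variable through the conditional quantile function. Under this coupling, changing $\tau_i$ to $\tau_i'$ changes no bandwidth before time $a_i+\min\{\tau_i,\tau_i'\}+f$.

{\em Step 2: random ages.} Put $q(u)=1$ for $u<0$. For $u\in[(k-1)f,kf)$ with $1\le k\le m$, put
\[
q(u)=\begin{cases}x^k&\text{if $u$ lies in a window},\\ (\eps x)^k&\text{otherwise.}\end{cases}
\]
This function is non-increasing since $x\le\eps^m$. For $0\le u<d$, the ratio $q(u)/q(u-f)$ is $x$ inside windows and $\eps x$ outside.

Let $d'=\max\{d-f,0\}$. Draw the $\tau_i\in[0,d']$ independently, with $\PP(\tau_i>u)=q(u)$ for $u<d'$, and then draw the requirements from $\QQ_\tau$. Let $\mathcal S=\{i:\tau_i=d'\}$. Each packet is in $\mathcal S$ with probability $x^{m-1}$, so $|\mathcal S|$ is binomial with mean $1/x$.

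By the coupling, $h_i(a_i+u)$ is independent of $\tau_i$ given $\tau_i>u-f$. Hence
\begin{align*}
\E[h_i(a_i+u)\ind\{\tau_i>u\}]&\le\frac{q(u)}{q(u-f)}\,\E h_i(a_i+u),&&0\le u<d',\\
x\,\E[h_i(a_i+u)\ind\{i\in\mathcal S\}]&\le\frac{x^m}{q(u-f)}\,\E h_i(a_i+u),&&d'\le u<d.
\end{align*}
The factor in the second line is $x$ in the last window. Elsewhere in $[d',d)$ it is $x^m/(\eps x)^{m-2}\le\eps x$. So in both lines the factor is $x$ inside windows and at most $\eps x$ outside.

The windows of the burst packets lie in $m$ time intervals of length $\sigma+\eta$. Their lifetimes lie in one interval of length $d+\eta$. Therefore the variable
\[
Z:=\sum_iY_i+x\sum_{i\in\mathcal S}\int_{d'}^dh_i(a_i+u)\,du
\]
satisfies
\[
\E Z\le xW\big[m(\sigma+\eta)+\eps(d+\eta)\big]=(1+O(\eps))\,m\sigma xW.
\]

{\em Step 3: choosing the lost packet.} For small $\delta$, Chebyshev's inequality gives $|\mathcal S|\ge(1-\eps)/x$ with probability at least $1-\eps$. So some fixed $\tau$ has this property and also $\E_{\QQ_\tau}Z\le\E Z/(1-\eps)$. For this $\tau$, choose the $i\in\mathcal S$ with the least expected allocation between ages $d'$ and $d$, and raise $\tau_i$ to $d$.

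This changes no bandwidth before time $a_i+d$. It changes no other $Y_j$, because $a_j+d'\le a_i+\eta+d'\le a_i+d$. Hence the new value of $\E\sum_jY_j$ is at most $\E Z/(1-\eps)^2$. Inequality~\eqref{eq:jensen} now gives~\eqref{eq:burst}.

{\em Step 4: the probability of the burst.} We have $\lambda\eta=o(\ell)$ and $N/(\lambda\eta)\le e^\Lambda d/\eta$. Thus an interval of length $\eta$ holds exactly $N$ arrivals with probability at least
\[
e^{-\lambda\eta}(\lambda\eta/N)^N\ge\exp\Big(-\frac{\ell}{m+1}-o(\ell)\Big).
\]
This holds for every such interval. Multiplying by~\eqref{eq:burst} and dividing by $\lambda\eta\le\ell$ therefore bounds $\Ploss$ from below. If $\Ploss\le\delta$, we obtain
\[
\ell\le\frac{\ell}{m+1}+(1+O(\eps))\,\theta m\sigma WN^{-1/m}+o(\ell).
\]
So $W\ge(1-O(\eps))\,\ell N^{1/m}/((m+1)\theta\sigma)$ for small $\delta$. Letting $\eps\to0$ completes the proof.

\section{Proof of Theorem~\ref{thm:static}}
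\label{app:static}
For a static scheme write $r_k=h_ks_k$ and $\bar r_k=r_1+\dots+r_k$, with $\bar r_0=0$.
\begin{lemma}\label{lem:static}
A static scheme with $m$ attempts of duration $s=\sigma/m$ satisfies, for every $\xi>0$,
\begin{equation}\label{eq:chernoff}
\Ploss\le p(\bar r_m)+m\exp\Big(-\xi sW+\xi\max_kr_k+\sum_{k=1}^m\lambda s\,p(\bar r_{k-1})(e^{\xi r_k}-1)\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Attempts occur at fixed ages. At any time, the packets in attempt $k$ are among those which arrived in a certain interval of length $s$ and have $X>\bar r_{k-1}$. These intervals are disjoint. So the numbers of packets in the $m$ attempts are dominated by independent Poisson variables $N_k$ with means $\lambda s\,p(\bar r_{k-1})$. An inserted packet is lost only if $X>\bar r_m$, or if $\sum_kr_kN_k+\max_kr_k>sW$ at one of its $m$ starting times. Apply the union and Chernoff bounds.
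\end{IEEEproof}

Let $g=(\ell/\Lambda)^{1/m}$, which tends to infinity.

{\em Upper bound.} Take $r_k=(1+\eps)\Lambda g^k/\theta$, and choose $\xi$ so that $\xi r_k=(1-\eps)\Lambda g^{k-1}$. Then $p(\bar r_m)=o(\delta)$ and $\xi\max_kr_k=o(\ell)$. The first term of the sum in~\eqref{eq:chernoff} is at most $\ell e^{-\eps\Lambda}=o(\ell)$. For $k\ge2$ and small $\delta$ we have $p(\bar r_{k-1})\le\exp(-\Lambda g^{k-1})$, so the $k$th term is at most $\rho=o(\ell)$. Thus $\xi sW=(1+\eps)\ell$ suffices. This gives $W=(1+O(\eps))m\ell g/(\theta\sigma)$.

{\em Lower bound.} Consider any sequence of static schemes with $\Ploss\le\delta\to0$ along which $\omega:=\theta W/(\ell g)$ is bounded. Fix an attempt $k$, and put $n=\lfloor W/h_k\rfloor$ and $\mu=\lambda s_kp(\bar r_{k-1})$. Suppose that $n+1$ packets with $X>\bar r_{k-1}$ arrive in an open interval of length $s_k$. Then one is dropped, since otherwise all would be in attempt $k$ together. Hence
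\[
\delta\ge\frac{1}{\lambda s_k}\,\frac{e^{-\mu}\mu^{n+1}}{(n+1)!}\ge p(\bar r_{k-1})\,e^{-\rho}\Big(\frac{\mu}{n+1}\Big)^n.
\]
Write $G_k=-\log p(\bar r_k)$. If $n+1\le\ell$, it follows that
\[
\ell\le G_{k-1}+\rho+n\big[\Lambda+\log(d/s_k)+G_{k-1}\big].
\]
If $n+1>\ell$, the same inequality holds for small $\delta$ because $\Lambda\to\infty$. Using $n\le Ws_k/r_k$ and $s_k\log(d/s_k)\le d$, we get
\begin{equation}\label{eq:growth}
r_k(\ell-\rho-G_{k-1})\le W\big[s_k(\Lambda+G_{k-1})+d\big].
\end{equation}

Put $v_0=1$ and $v_k=\theta\bar r_k/(\Lambda g^k)$ for $k\ge1$. We show by induction that $v_k$ is bounded and
\[
v_k\le\omega s_kv_{k-1}+o(1).
\]
For $k=1$ this is~\eqref{eq:growth} with $G_0=0$. For $2\le k\le m'$, boundedness of $v_{k-1}$ and Assumption~\ref{asm:exp} give $\Lambda+G_{k-1}\le(v_{k-1}+o(1))\Lambda g^{k-1}=o(\ell)$. Also $\bar r_{k-1}=o(\Lambda g^k)$. Substituting in~\eqref{eq:growth} gives the claim.

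Finally, $p(\bar r_{m'})\le\delta$ forces $\theta\bar r_{m'}\ge(1-o(1))\Lambda g^m$. Hence eventually $m'=m$, so $\sum_ks_k\le\sigma$, and
\[
1-o(1)\le v_m\le\omega^m\prod_ks_k+o(1)\le(\omega\sigma/m)^m+o(1).
\]
Thus $\liminf\omega\ge m/\sigma$, as required.

\section{Proof of Theorem~\ref{thm:all}}
\label{app:all}
The next lemma is a converse for any failure curve. It adds packets with large requirements, which the scheduler cannot tell apart from the packet that will be lost. Write $\log^+y=\max\{\log y,0\}$.

\begin{lemma}\label{lem:plant}
Let $T>0$, $\pi\in(0,1)$, $R_0=0$, and $R_k,\nu_k>0$ for $1\le k\le m$. Suppose that for each $k$, either $R_k\ge Wd$ or $(1-\pi)\nu_kR_k\ge W(T+d)$. Put $\mu_k=\lambda Tp(R_{k-1})$ and $D=\sum_k\nu_k\log^+(\nu_k/\mu_k)$. Then every scheduler has
\[
\Ploss\ge p(R_m)\exp\big(-(D+\log2)/\pi\big).
\]
\end{lemma}
\begin{IEEEproof}
Fix an interval $I$ of length $T$. Under the original law $\PP$, the pairs $(a_i,X_i)$ form a Poisson process. Obtain $\QQ$ by multiplying its intensity, for arrivals in $I$, by
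\[
\phi(X)=\max\Big\{1,\ \max_k\frac{\nu_k}{\mu_k}\ind\{X>R_{k-1}\}\Big\}.
\]
The relative entropy of $\QQ$ with respect to $\PP$ is $\lambda T\,\E[\phi\log\phi-\phi+1]\le\lambda T\,\E[\phi\log\phi]\le D$.

Insert a packet with $X=\infty$ at an independent uniform time in $I$. Let $S_k$ be its allocation up to age $\min\{kf,d\}$. Let $F_k$ be the event that $k$ is the first index with $S_k>R_k$. Say that an ordinary packet has \emph{type} $k$ if $X>R_{k-1}$ and its own allocations have this same property. No packet has two types.

On $F_k$, replace the requirement $\infty$ by any $X>R_{k-1}$. The packet is still undecoded at age $(k-1)f$, so its allocation up to age $kf$ is unchanged, and it has type $k$. By the Mecke equation, the $\QQ$-expected number of type $k$ arrivals in $I$ is at least $\nu_k\QQ(F_k)$. All arrivals in $I$ together receive at most $W(T+d)$ channel uses. Therefore
\[
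\sum_k\nu_kR_k\,\QQ(F_k)\le W(T+d).
\]
The event $F_k$ is empty if $R_k\ge Wd$. So $\sum_k\QQ(F_k)\le1-\pi$, and the event $E=\{S_m\le R_m\}$ has $\QQ(E)\ge\pi$.

The data processing inequality gives $D\ge\QQ(E)\log(1/\PP(E))-\log2$. Hence $\PP(E)\ge\exp(-(D+\log2)/\pi)$. On $E$, the inserted packet is also lost with any requirement $X>R_m$. By the Mecke equation under $\PP$, the expected number of lost arrivals in $I$ is at least $\lambda Tp(R_m)\PP(E)$. Since $I$ was arbitrary, the lemma follows.
\end{IEEEproof}

{\em Lower bound.} Suppose $\Ploss\le\delta$ at bandwidth $W$. Define $R_k$ by~\eqref{eq:rec} with $G=32mWd$. Take $T=d$, $\pi=1/2$ and $\nu_k=\mathcal N(\mu_k)/(8m)$. For each $k$, either $R_k=G$ or $\nu_kR_k=4Wd$, so Lemma~\ref{lem:plant} applies. Since $y/\log(1+y)\le1+y$ for $y>0$, we have $\nu_k/\mu_k\le1+\ell/\mu_k$. Hence $D\le\ell/8$, and
\[
p(R_m)\le4\delta^{3/4}\le\sqrt\delta.
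\]
So $p(4R_m)\le\delta$. The sequence $R_1,\dots,R_{m-1},4R_m$ shows that $\Gamma\le4G=128mWd$.

{\em Upper bound.} Take any admissible sequence in the definition of $\Gamma$, with objective value $G$. Apply Lemma~\ref{lem:static} with $r_k=4R_k$, $\xi=\ell/(4G)$ and $sW=16G$. With $\mu_k=\rho\,p(R_{k-1})$, we have $\xi r_k\le\min\{\ell,\log(1+\ell/\mu_k)\}$ and $\lambda s\,p(\bar r_{k-1})\le\mu_k/m$. So the exponent in~\eqref{eq:chernoff} is at most $-4\ell+\ell+\ell$. Also $p(\bar r_m)\le p(4R_m)\le\delta^2$. Thus $\Ploss\le(m+1)\delta^2\le\delta$. Now let $G$ decrease to $\Gamma$.

If $\delta\le10^{-4}$, then $\ell\ge4$. Taking $sW=(16+\log m)G$ instead lowers the exponent by at least $\log m$. This gives $\Ploss\le2\delta^2\le\delta$ with no restriction involving $m$.

{\em The normal approximation.} Let $y(r)$ be the argument of $Q$ in~\eqref{eq:normal}. Then $y(4r)\ge2y(r)$, and $p(r)\le10^{-2}$ implies $y(r)\ge2$. Let $\varphi$ be the standard normal density. For $y\ge2$, the standard Gaussian tail bounds give
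\[
Q(2y)\le\frac{\varphi(2y)}{2y}\le\Big(\frac{\varphi(y)}{2y}\Big)^2\le Q(y)^2,
\]
where the middle inequality is $2y\sqrt{2\pi}\le e^{y^2}$.

\section{Proof of Theorem~\ref{thm:high}}
\label{app:high}
{\em Part 1.} Under Assumption~\ref{asm:exp}, Theorem~\ref{thm:all} applies for small $\delta$. Run~\eqref{eq:rec} with $G=K\ell^{1+\alpha/m}$ for a constant $K$. Then $R_1\sim c_0K\ell^{1-\alpha+\alpha/m}$, where $c_0=\log2$ if $\alpha=1$ and $c_0=1$ otherwise. This is a positive power of $\ell$. Hence $R_k\sim K\theta\ell^{\alpha/m}R_{k-1}$ for $2\le k\le m$, and $R_m\sim c_0K^m\theta^{m-1}\ell$. So $p(R_m)\le\delta$ eventually holds if $K$ is large and fails if $K$ is small. Thus $\Gamma=\Theta(\ell^{1+\alpha/m})$.

{\em Part 2.} Put $\beta=\alpha-1$ and $k_0=m-j$. Then $k_0\ge1$, $0<c\le\beta$ and $\lambda=\ell^{1+\beta}/d$. Define $u_1,\dots,u_m$ by
\begin{equation}\label{eq:u}
u_{k_0+1}=\ell^c,\qquad u_k=\log u_{k+1}\quad(k\le k_0),\qquad u_{k+1}=\ell^\beta u_k\quad(k>k_0).
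\end{equation}
Then $u_m=\ell$ and $u_1=\log^{(m-j)}(\ell^c)\to\infty$.

{\em Upper bound.} Apply Lemma~\ref{lem:static} with $r_k=(1+2\eps)u_k/\theta$, $W=(1+\eps)\lambda r_1$, and $\xi$ such that $\xi r_k=\ell^{-\beta}u_k$. For small $\delta$, $p(\bar r_k)\le e^{-(1+\eps)u_k}$ for all $k\ge1$. In particular $p(\bar r_m)=o(\delta)$. The terms of the sum in~\eqref{eq:chernoff} are bounded as follows.
\begin{itemize}
\item The first term is $(1+o(1))(s/d)\ell u_1$, since $\xi r_1\to0$.
\item For $2\le k\le k_0+1$ we have $\xi r_k\le1$ and $p(\bar r_{k-1})\le1/u_k$. The term is at most $2\lambda s\ell^{-\beta}\le2\ell$.
\item For $k>k_0+1$ we have $\xi r_k=u_{k-1}\ge\ell^c$. The term is at most $\lambda se^{-\eps\ell^c}=o(1)$.
\end{itemize}
Also $\xi\max_kr_k\le\ell$ and $\xi sW=(1+\eps)(s/d)\ell u_1$. Since $u_1\to\infty$, the exponent is eventually below $-2\ell$. So $\Wst\le(1+O(\eps))\lambda u_1/\theta$.

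{\em Lower bound.} Put $c'=(1-\eps)c$, and choose $\beta'>\beta$ with $c'+(j-1)\beta'<1$. Define $v_k$ by~\eqref{eq:u} with $c',\beta'$ in place of $c,\beta$. Then $v_m=o(\ell)$ and $v_1\ge(1-\eps-o(1))u_1$. Suppose $W\le(1-3\eps)\lambda v_1/\theta$. Lemma~\ref{lem:plant} applies with
\[
T=d/\eps,\qquad\pi=\eps,\qquad R_k=(1-\eps)v_k/\theta,\qquad\nu_k=\lambda Tv_1/v_k,
\]
because $(1-3\eps)(1+\eps)\le(1-\eps)^2$. For small $\delta$, $p(R_k)\ge e^{-(1-\eps/2)v_k}$ for all $k\ge1$. The terms of $D$ are bounded as follows.
\begin{itemize}
\item The first term vanishes, since $\nu_1=\mu_1$.
\item For $2\le k\le k_0+1$ we have $v_1\le\log v_k$, so $\nu_k/\mu_k\le v_1v_k^{-\eps/2}\le1$ eventually. The term vanishes.
\item For $k>k_0+1$ the term is at most $\nu_kv_{k-1}=\lambda Tv_1\ell^{-\beta'}=o(\ell)$, since $v_1\le\log\ell$ and $\beta'>\beta$.
\end{itemize}
Hence every scheduler has $\Ploss\ge e^{-o(\ell)}>\delta$. So $W^*\ge(1-O(\eps))\lambda u_1/\theta$. Since $W^*\le\Wst$, letting $\eps\to0$ completes the proof.

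\end{document}
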